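# Optimal Label Size for Stateless Reconstruction of Balanced Allocations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alaei, Kumar, Malekian, and Vee showed that a balanced fractional allocation in a bipartite supply–demand graph can be approximately recovered, edge by edge, from a few numbers per node, provided that supply has some slack. We determine how short these node labels can be.

For $n$ nodes and any fixed slack $\epsilon>0$, the optimal worst-case label length is $2\log_2\log_2 n\pm O(1)$ bits. The lower bound holds for every edge-by-edge reconstruction rule, even one that only has to produce a feasible allocation.

We then consider stateless rules in which an impression has no label but sees the labels of all its eligible contracts. Here the optimal number of distinct labels is $\Theta(\log^2 n/\log^2(1+\epsilon))$, whenever $1/\epsilon$ and $1+\epsilon$ are at most a small fixed power of $n$. If supplies are unit and only a $1-\epsilon$ fraction of the maximum total delivery is required, the number is $\Theta(\epsilon^{-2}\log n)$ for small $\epsilon$ in this range. It follows that the known round bound for proportional allocation is tight there.

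## 1. INTRODUCTION

A publisher that sells guaranteed advertising contracts plans its allocation offline and hands the plan to its ad servers. The full allocation has one entry for each eligible impression–contract pair, which is too much to distribute. The publisher therefore attaches a label to each node, and the servers recompute the entries they need.

**Motivation.** Alaei et al. [3] showed that a dual variable and a height per node suffice for approximate reconstruction under the $L_1$ penalty. They assume that the input is *$\epsilon$-robust*, meaning that it stays feasible when all demands grow by a factor of $1+\epsilon$. They count stored numbers, and their heights range up to twice the number of contracts. How much of this information is needed? With ten times the necessary supply, one might hope that a fixed number of service tiers would do.

We show that it would not. A label has to convey a *priority*, which says whom the contract must yield to. It also has to convey a *rate*, which says how much the contract takes when it does not yield. Each needs about $\log_{1+\epsilon}n$ values, and no encoding avoids paying for their product.

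**Our contributions.** An *edge decoder* computes the allocation on an edge from the labels of its endpoints, as in [3]. An *impression decoder* sees the labels of all contracts eligible for an impression, as in [1, 6, 13]. Both are stateless. Let $\Lambda=\log n/\log(1+\epsilon)$.

1. For $1/n\le\epsilon\le n$, an edge decoder with $O(\Lambda^2)$ distinct labels meets every demand and supply constraint on $\epsilon$-robust inputs. Its normalized $L_1$ penalty exceeds by at most $\epsilon$ the optimum for supplies divided by $1+\epsilon$. An impression decoder achieves the same without impression labels (Theorem 5).

2. For fixed $\epsilon$, every edge decoder needs $\Omega(\log^2n)$ contract labels, even if impression labels have $\lfloor n^{1/12}\rfloor$ bits (Theorem 6). So the optimal label length in the setting of [3] is $2\log_2\log_2n\pm O(1)$.

3. If $1/\epsilon$ and $1+\epsilon$ are at most $n^{1/500}$, every impression decoder without impression labels needs $\Omega(\Lambda^2)$ contract labels (Theorem 13). Consequently, with $L\le n^{1/500}$ labels, the oversupply factor that is necessary and sufficient is $n^{\Theta(1/\sqrt L)}$ (Corollary 14).

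4. For soft integer demands, unit supplies, and $n^{-1/500}\le\epsilon\le1/400$, the corresponding optimum is $\Theta(\epsilon^{-2}\log n)$ labels (Theorem 15).

The lower bounds are our main results. They allow the decoder unlimited computation and access to node names. They concern the number of distinct labels, and hence the longest label rather than the average one. We have not optimized the constants.

**Related work.** Compact plans based on dual variables were developed by Vee, Vassilvitskii, and Shanmugasundaram [13] and by Bharadwaj et al. [6]. Trabelsi [12] uses clipped potential differences, the same form of rule as in [3], to certify exact maximum flow values with labels of logarithmic length. The lower bound there concerns verification rather than reconstruction.

The closest upper bound is that of Agrawal, Zadimoghaddam, and Mirrokni [1], whose proportional allocation uses $O(\epsilon^{-2}\log(n/\epsilon))$ distinct weights for soft demands. Lattanzi et al. [11] use such weights for load balancing. Section 3 adapts this multiplicative approach, and the ascending prices of auction algorithms [5], to the network of [3].

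The closest lower bounds come from advice complexity. Dürr, Konrad, and Renault [8] show that $(1-\epsilon)$-competitive online matching needs $\Omega(\log(1/\epsilon))$ advice bits per node. Chowdhury [7] sharpens this to $\log_2(1/\epsilon)-O(1)$, and notes that [1] gives $2\log_2(1/\epsilon)+\log_2\log(n/\epsilon)+O(1)$. Those lower bounds also cover algorithms with state, but they do not grow with $n$. Theorem 15 shows that for impression decoders it is the upper bound that is tight.

Our proofs borrow three familiar devices. Nested levels appear in online assignment [4], and geometrically spaced densities appear in radio broadcast [2]. Replacing an unknown partition by a small labeled sample before taking a union bound is standard in property testing [9].

## 2. PRELIMINARIES

We follow the notation of [3]. An instance has impressions $I$ with supplies $s_i>0$, contracts $C$ with demands $d^c>0$ and weights $W^c>0$, and a set $E$ of eligible pairs. Neighborhoods are denoted $\mathrm{imp}(c)$ and $\mathrm{con}(i)$. Nodes have distinct names in $[n]=\{1,\dots,n\}$. We normalize $\sum_cW^c=1$ and set $w^c=W^c/d^c$.

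An allocation is a vector $y\ge0$ on $E$, with totals $y^c=\sum_iy_i^c$ and $y_i=\sum_cy_i^c$. It is *feasible* if $y^c\ge d^c$ and $y_i\le s_i$ for all $c$ and $i$. The ideal shares and the $L_1$ penalty are
$$\delta_i^c=\frac{d^cs_i}{\sum_{i'\in\mathrm{imp}(c)}s_{i'}},\qquad \mathsf{unfair}(y)=\sum_cw^c\sum_{i\in\mathrm{imp}(c)}|y_i^c-\delta_i^c|.$$

**Definition 1 ($\epsilon$-robust input).** *An instance is $\epsilon$-robust if some allocation has $y^c=d^c$ and $y_i\le s_i/(1+\epsilon)$ for all $c$ and $i$. The least penalty of such an allocation is $\mathrm{OPT}_\epsilon$.*

This is equivalent to the definition in [3]. Note that $\mathrm{OPT}_\epsilon\le2$.

A *labeling* assigns $\ell^c\in[L]$ to each contract and $\ell_i\in[L']$ to each impression. Thus $L'=1$ means that impressions are unlabeled. The *record* of an edge $(i,c)$ is $(c,\ell^c,d^c,W^c,\delta_i^c)$.

**Definition 2 (decoders).** *An edge decoder computes $y_i^c$ from $(i,\ell_i,s_i)$ and the record of $(i,c)$. An impression decoder computes $(y_i^c)_{c\in\mathrm{con}(i)}$ from $(i,\ell_i,s_i)$ and the set of records of all edges at $i$. A decoder is $(n,\epsilon)$-valid if every $\epsilon$-robust instance on at most $n$ nodes has a labeling that decodes to a feasible allocation.*

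A decoder may depend on $n$ and $\epsilon$. Throughout, $n$ is sufficiently large.

Besides Chernoff bounds, we use Hoeffding's inequality [10]: an average of $r$ values in $[0,1]$ exceeds its mean by $x$ with probability at most $e^{-2rx^2}$, and likewise for the lower tail. The values may be independent, or drawn without replacement from a fixed population.

## 3. RECONSTRUCTION FROM SHORT LABELS

Fix an $\epsilon$-robust instance with $1/n\le\epsilon\le n$. Put
$$\lambda=(1+\epsilon)^{1/16},\qquad\eta=1-1/\lambda,\qquad p=1+\lceil\log_\lambda(n/\eta)\rceil,\qquad\theta=\lambda^{1/p}.$$
Each label is a nonnegative integer height. The heights determine a bid $Y^c$ for each contract and a price $Z_i$ for each impression:
$$B^c=\frac{\eta}{nd^c},\qquad Y^c=\theta^{\mathsf{height}(c)}\frac{B^c}{\lambda},\qquad Z_i=\theta^{\mathsf{height}(i)}\frac{\eta}{ns_i}.$$

As in [3], each edge $(i,c)$ consists of two arcs. The bottom arc has capacity $\delta_i^c$ and price $B^c+Z_i$. The top arc has capacity $d^c$ and price $B^c+Z_i+2w^c$. An arc $e$ at $c$ with price $q_e$ carries
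$$x_e=\mathrm{cap}(e)\cdot\min\{1,(Y^c/q_e)^p\},\tag{1}$$
and $y_i^c$ is the sum over the two arcs. The arcs at $c$ have total capacity at most $nd^c$.

Raising a contract by one step multiplies each of its flows by a factor in $[1,\lambda]$. Raising an impression by one step divides each of its flows by such a factor, and these flows tend to zero as its height grows.

### 3.1 Computing the labels

**Algorithm 1** Ascending heights.

1. Give every contract height $0$.
2. Give every impression $i$ the least nonnegative height for which $y_i\le s_i$.
3. If some contract has $y^c<d^c$, raise it by one and return to Step 2. Otherwise stop.

Impression heights never decrease during this process. The next two lemmas hold after every execution of Step 2.

**Lemma 3.** *(a) If $\mathsf{height}(i)>0$, then $y_i\ge s_i/\lambda$. (b) $y^c\le\lambda d^c$. (c) $Y^c\le\lambda(B^c+Z_i+2w^c)$ for all $i\in\mathrm{imp}(c)$.*

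*Proof.* Part (a) follows from the minimality of the height. Initially $y^c\le nd^c\lambda^{-p}\le d^c$ and $Y^c\le B^c$, so (b) and (c) hold. A contract is raised only when $y^c<d^c$. At that moment none of its top arcs is full, so $Y^c$ is below all their prices. One step increases $y^c$ and $Y^c$ by a factor of at most $\lambda$. Raising impressions preserves (b) and (c). $\square$

Let $\Phi=\sum_iZ_is_i$, and let $P$ be the sum of $2w^cx_e$ over all top arcs.

**Lemma 4.** *We have $P+\eta\Phi/\lambda\le\mathrm{OPT}_\epsilon+4(\lambda^4-1)$, and every height is $O(\Lambda^2)$.*

*Proof.* Let $\tilde y$ attain $\mathrm{OPT}_\epsilon$, and let $\tilde x$ route it by filling bottom arcs first. Fix $c$ and write $Y=Y^c$ and $d=d^c$. For an arc $e$ at $c$, (1) gives
$$(q_e-Y)(x_e-\tilde x_e)\le\begin{cases}0&\text{if }q_e\le Y,\\(\lambda-1)Yx_e&\text{if }Y<q_e\le\lambda Y,\\ \lambda^{1-p}\,Y\,\mathrm{cap}(e)&\text{if }q_e>\lambda Y.\end{cases}$$
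Sum over $e$, and use Lemma 3(b) and $n\lambda^{1-p}\le\eta\le\lambda-1$:
$$\sum_eq_e(x_e-\tilde x_e)\le Y(y^c-d)+(\lambda-1)Yy^c+(\lambda-1)Yd\le(\lambda^3-1)Yd.$$

Put $R^c=\sum_i(B^c+Z_i)\tilde y_i^c$, so that $\sum_cR^c\le\eta+\Phi/\lambda^{16}$. Summing Lemma 3(c) with weights $\tilde y_i^c$ gives
$$Y^cd^c\le\lambda(R^c+2W^c).\tag{2}$$
Over all arcs, $\sum_eq_e\tilde x_e=\mathrm{OPT}_\epsilon+\sum_cR^c$. Since $\lambda(\lambda^3-1)\le\lambda^4-1$, we obtain
$$\sum_eq_ex_e\le\mathrm{OPT}_\epsilon+\lambda^4(\eta+\Phi/\lambda^{16})+2(\lambda^4-1).$$
Impressions of height zero contribute at most $\eta$ to $\Phi$. By Lemma 3(a), the left side is therefore at least $P+(\Phi-\eta)/\lambda$. The first claim follows because $\lambda^{-1}-\lambda^{-12}\ge\eta/\lambda$, while $\eta/\lambda$ and $\lambda^4\eta$ are both at most $\lambda^4-1$.

In particular $\Phi\le4\lambda^5/\eta$, and then (2) gives $Y^cd^c\le7\lambda/\eta$. Hence every height is at most $p\log_\lambda(7n\lambda^5/\eta^2)$. This is $O(\Lambda^2)$ because $\eta=\Omega(1/n)$. $\square$

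### 3.2 Recovering the allocation

**Theorem 5.** *For $1/n\le\epsilon\le n$, there is an $(n,\epsilon)$-valid edge decoder with $L,L'=O(\Lambda^2)$. There is also an $(n,\epsilon)$-valid impression decoder with $L=O(\Lambda^2)$ and $L'=1$. With the labels of Algorithm 1, both give $y^c\le(1+\epsilon)d^c$ and $\mathsf{unfair}(y)\le\mathrm{OPT}_\epsilon+\epsilon$.*

*Proof.* By Lemma 4 the algorithm stops, and the allocation is then feasible. The edge decoder evaluates (1), using a constant number of arithmetic operations and exponentiations. The impression decoder first recovers its own height by Step 2.

The bound on $y^c$ is Lemma 3(b). Since $y^c\ge d^c$, we have $\sum_i|y_i^c-\delta_i^c|\le2\sum_i(y_i^c-\delta_i^c)^+$, and so $\mathsf{unfair}(y)\le P$. Finally, $4(\lambda^4-1)\le\epsilon$. $\square$

## 4. A LOWER BOUND FOR EDGE DECODERS

Both lower bounds distribute the contract names at random among classes $(j,k)$, where $j$ is a priority level and $k$ is a rate. For a given name, one label can serve only a bounded number of classes, while a typical name must be ready for a constant fraction of them. For edge decoders we use many more contracts than impressions, which permits a union bound over all impression labelings.

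**Theorem 6.** *Fix $\epsilon>0$. Every $(n,\epsilon)$-valid edge decoder with $\log_2L'\le\lfloor n^{1/12}\rfloor$ has $L=\Omega(\log^2n)$, where the constant depends on $\epsilon$.*

*Proof.* Let $N=\lfloor n^{1/12}\rfloor$, $K=\lceil1+\epsilon\rceil$, $t=\lfloor\log_{100K}N\rfloor$, and $m=\lfloor\log_2N\rfloor$.

*The instance.* For $0\le j\le t$, let $I_j$ consist of $M_j=N^4(100K)^j$ impressions of unit supply. Partition the contract names uniformly at random into classes $(j,k)\in[t]\times[m]$, where class $(j,k)$ has size $N^6M_j$. There are at most $N^{12}$ nodes. All weights are equal and all demands are $d=1/(4KmN^6)$, so level $j$ has total demand $D_j=M_j/(4K)$.

Independently, each contract of class $(j,k)$ picks a uniform $2^k$-subset of $I_j$, and a uniform $N^3$-subset of each $I_h$ with $1\le h<j$. It then adds an initial segment of $I_0$ to bring its degree to $N^4$. Thus all the shares $\delta_i^c$ equal $d/N^4$.

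Suppose each contract spreads $Kd$ evenly over its picks in its own level. The load of an impression outside $I_0$ is then a sum of independent terms in $[0,N^{-6}]$, with total mean $1/4$. By a Chernoff bound, the instance is $\epsilon$-robust with probability $1-o(1)$.

*What feasibility forces.* Call a level-$j$ contract *typical* if it receives at most $d/2$ from $I_0\cup\dots\cup I_{j-1}$, and between $d/2$ and $16Kd$ from $I_j$. The lower levels have total supply at most $D_j/24$. In a feasible allocation, therefore, at most $1/12$ of the level-$j$ contracts receive more than $d/2$ from them. At most $1/4$ receive more than $16Kd$ from $I_j$. So at least $2/3$ of each level is typical.

*What one label can do.* Fix an impression labeling, a name $c$, and a label $a$. Let $f_i$ be the decoder's output on the edge $(i,c)$, divided by $d$ and truncated at $1$. Let $v_h$ be the mean of $f$ on $I_h$. Let $q_{jk}$ be the probability that $c$, labeled $a$, is typical when given a random neighborhood of class $(j,k)$.

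If $X$ is the sum of $f$ over a uniform subset of fixed size and $\mu=\mathbb EX$, then $\mathrm{Var}\,X\le\mu$. The inequalities of Markov and Chebyshev give $\Pr[X\ge1/2]\le2\mu$, and $\Pr[X\le A]\le4A/\mu$ for $A\ge1$. Hence
$$q_{jk}\le\min\Big\{2\cdot2^kv_j,\ \frac{64K}{2^kv_j}\Big\},\qquad q_{jk}\le\frac4{N^3v_h}\quad(1\le h<j).$$
The first bound gives $\sum_kq_{jk}\le132K$ for each $j$, by summing two geometric series. Let $j_0\ge1$ be the first level with $v_{j_0}\ge N^{-2}$, if there is one. At every other level $q_{jk}\le4/N$, by the first bound before $j_0$ and the second bound after it. Thus $\sum_{j,k}q_{jk}\le133K$.

*Counting.* Let $\pi_\tau(c)$ be the probability that *some* label makes $c$ typical on a random neighborhood of class $\tau$. Then $\sum_\tau\pi_\tau(c)\le133KL$. Let $\bar\pi_\tau$ be the mean of $\pi_\tau(c)$ over all contract names.

Apply Hoeffding's inequality to the partition and then to the neighborhoods. Except with probability $2e^{-N^{10}/32}$, at most a $\bar\pi_\tau+1/4$ fraction of class $\tau$ can be made typical. There are at most $2^{2N^6}$ impression labelings, so some $\epsilon$-robust instance satisfies this bound for all of them and all classes. Take a feasible labeling of that instance and average over the classes:
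$$\frac23\le\frac{133KL}{tm}+\frac14.$$
Hence $L\ge tm/(320K)$. $\square$

For fixed $\epsilon$, Theorems 5 and 6 give the optimal label length $2\log_2\log_2n\pm O(1)$.

## 5. A LOWER BOUND FOR IMPRESSION DECODERS

An impression decoder may read polynomially many labels at once, and these could encode facts about other contracts. We handle this by using many more impressions than contracts. What a contract receives is then governed by the decoder's average behavior, which has a short description.

Assume that $\epsilon\ge n^{-1/500}$ and $(1+\epsilon)L'\le n^{1/500}$. Let $N=\lfloor n^{1/200}\rfloor$, so that $\epsilon\ge N^{-1/2}$ and $(1+\epsilon)L'\le N^{1/2}$. Put
$$\beta=(1+3\epsilon)L'-1\ge3\epsilon,\qquad\sigma=1+100\epsilon,\qquad\rho=1+70\beta,\qquad m=\lfloor\log_\rho N\rfloor.$$
Let $t$ be any integer with $1\le t\le\log_\sigma N$. Then $1\le t,m\le N$. We will prove that $L\ge tm/4$, so we may assume $L\le N^2$.

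### 5.1 The instance

Partition the contract names uniformly at random into classes $(j,k)\in[t]\times[m]$, where class $(j,k)$ has size $Q_j=\lceil N^{50}\sigma^j\rceil\le N^{51}$. All weights are equal and all demands are $d=N^{120}$. Level $j$ has total demand $D_j=dmQ_j$.

For $h\in[t]$, let $I_h$ be a fixed set of $M_h=\lceil(1+2\epsilon)D_h\rceil$ impressions of unit supply. Join each $i\in I_h$ to each contract $c$ of class $(j,k)$ independently, with probability
$$p_h(c)=\begin{cases}N^{11}/Q_j&\text{if }h<j,\\N^4\rho^k/Q_j&\text{if }h=j,\\0&\text{if }h>j.\end{cases}$$
Write $\alpha_h(c)=M_hp_h(c)/d$, which depends only on the class of $c$. For $h\le j$ we have $M_h\le N^2dQ_j$, and so
$$\alpha_j(c)\le N^7,\qquad\sum_h\alpha_h(c)\le N^{14}.\tag{3}$$

Finally, add a set $I_0$ of $\Delta=2N^{14}d$ impressions of unit supply. Join each contract to an initial segment of $I_0$ so that its degree becomes exactly $\Delta$. All the shares $\delta_i^c$ then equal $d/\Delta$, so records differ only in names and labels. There are at most $N^{53}$ contracts and at most $N^{200}\le n$ nodes.

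**Lemma 7.** *With probability $1-e^{-\Omega(N^2)}$, the padding is possible and the instance is $\epsilon$-robust.*

*Proof.* By Chernoff bounds and a union bound, the following hold with the stated probability.

- Before padding, all contract degrees are at most $\Delta$.
- Each level-$j$ contract $c$ has at least $(1-1/N)M_jp_j(c)$ neighbors in $I_j$.
- Each $i\in I_j$ has at most $(1+1/N)N^4\rho^k$ neighbors in class $(j,k)$.

Let each contract spread $d$ evenly over its neighbors in its own level. Each $i\in I_j$ then has load at most
$$\frac{1+1/N}{1-1/N}\cdot\frac{D_j}{M_j}\le\frac{1+3/N}{1+2\epsilon}\le\frac1{1+\epsilon}.\qquad\square$$

### 5.2 Scores

Fix an impression decoder. Let $F^c(i,b,S)$ be the amount it gives to $c$ from impression $i$, when $i$ has label $b$ and its contracts form the set $S$ of name–label pairs. This amount is zero if $c$ does not occur in $S$. We may assume $\sum_cF^c\le1$, by replacing any output that exceeds the supply with zero. Put $\bar F^c(i,S)=\max_bF^c(i,b,S)$. Then $\bar F^c\le1$ and $\sum_c\bar F^c\le L'$.

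Fix a partition and a contract labeling $\ell$. A *level-$h$ sample* is a pair $(i,S)$, where $i$ is uniform in $I_h$ and $S$ contains each $(c,\ell^c)$ independently with probability $p_h(c)$. Let $S[c,a]$ be obtained from $S$ by deleting any pair with name $c$ and inserting $(c,a)$. For every name $c$ and *every* label $a$, define the score
$$g_h(c,a)=\mathbb E\,\bar F^c(i,S[c,a]),$$
and write $g(c,a)=(g_1(c,a),\dots,g_t(c,a))$.

By independence, $\mathbb E\,\bar F^c(i,S)=p_h(c)g_h(c,\ell^c)$. Summing over $c$ gives
$$\sum_cp_h(c)\,g_h(c,\ell^c)\le L'.\tag{4}$$

**Lemma 8.** *With probability $1-e^{-\Omega(N^2)}$, the following holds simultaneously for all labelings, contracts $c$, and $h\in[t]$. The amount that $c$ receives from $I_h$ is at most $d\,\alpha_h(c)g_h(c,\ell^c)+d/N^2$.*

*Proof.* Fix the partition, the contract labeling, $c$, and $h$. Let $S_i$ be the labeled neighborhood of $i$. Whatever the impression labels are, the amount is at most $\sum_{i\in I_h}\bar F^c(i,S_i)$. This is a sum of $M_h\le N^{53}d$ independent terms in $[0,1]$, with total mean $d\,\alpha_h(c)g_h(c,\ell^c)$. It exceeds its mean by $d/N^2$ with probability at most $e^{-2N^{63}}$. Take a union bound over $c$, $h$, and the at most $N^{2N^{53}}$ contract labelings. $\square$

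The table $g$ depends on the partition and on the labeling. Up to a small error, however, it can be described in far fewer bits than there are contracts in a single class.

**Lemma 9.** *There is a family $\mathcal G$ of at most $2^{N^{46}}$ tables, depending only on the decoder and the parameters, with the following property. For every partition and contract labeling, some $\hat g\in\mathcal G$ is within $N^{-15}$ of $g$ in every entry.*

*Proof.* Draw $N^{31}$ independent samples at each level $h$, and let $\hat g_h(c,a)$ be the empirical mean of $\bar F^c(i,S[c,a])$. Each of the at most $N^{56}$ entries has error above $N^{-15}$ with probability at most $2e^{-2N}$.

Each sampled set has expected size at most $tmN^{11}\le N^{13}$. With probability at least $1/2$, the sampled sets therefore have total size at most $2N^{45}$. So some outcome is both accurate and small. It can be written in $O(N^{45}\log N)\le N^{46}$ bits, and this string and the decoder determine $\hat g$. Let $\mathcal G$ consist of the tables determined by all such strings. $\square$

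### 5.3 Reading the class from the score

**Definition 10.** *A vector $v\in[0,1]^t$ suits class $(j,k)$ if, with the coefficients $\alpha_h$ of that class,*

*(i) $v_h\le N^{-8}$ for all $h<j$;*

*(ii) $\alpha_jv_j\ge1/2$;*

*(iii) $1-11\beta\le\sum_h\alpha_hv_h\le1+21\beta$.*

**Lemma 11.** *A vector suits at most one class.*

*Proof.* By (ii) and (3), $v_j\ge N^{-7}/2>N^{-8}$. Together with (i), this identifies $j$ as the first coordinate exceeding $N^{-8}$.

Suppose that $v$ suits both $(j,k)$ and $(j,k')$ with $k<k'$. Their coefficients agree except at $j$, where the second is at least $\rho$ times the first. By (ii), the two sums in (iii) differ by at least $(\rho-1)/2=35\beta$. But the interval in (iii) has length $32\beta$. $\square$

For use in Section 6, we allow a small shortfall. Call a labeling *adequate* if its decoded allocation respects all supplies and
$$H:=\sum_c(d-y^c)^+\le D_1\cdot\min\{1/200,\ 2\epsilon t\}.\tag{5}$$
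A *random contract* is obtained by choosing a class uniformly and then a member of that class uniformly.

**Lemma 12.** *Fix an instance satisfying the conclusions of Lemmas 7 and 8, an adequate labeling, and the corresponding table $\hat g$ from Lemma 9. For a random contract $c$, the vector $\hat g(c,\ell^c)$ suits the class of $c$ with probability at least $1/2$.*

*Proof.* Abbreviate $g_h(c,\ell^c)$ to $g_h(c)$. Let $z(c)$ be the shortfall $(d-y^c)^+$ plus the amount that $c$ receives from $I_0$. Then $\sum_cz(c)\le H+\Delta$.

*Condition (i).* By (4), the mean of $g_h(c)$ over a class of level $j>h$ is at most $L'/N^{11}\le N^{-10.5}$. By Markov's inequality and a union bound over $h$, with probability $1-o(1)$ we have $g_h(c)\le N^{-8}/2$ for all $h<j$. Then $\hat g$ satisfies (i).

*Condition (ii).* A contract $c'$ of level below $j$ receives at least $d-z(c')$ from $I_1\cup\dots\cup I_{j-1}$. For a level-$j$ contract $c$, let $o(c)$ be $z(c)$ plus the amount it receives from these impressions. Then
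$$\sum_{c\text{ of level }j}o(c)\le\sum_{1\le h<j}(M_h-D_h)+H+\Delta\le\frac{D_j}{30}.$$
The last step uses $M_h-D_h\le2\epsilon D_h+1$, the bound $\sum_{h<j}D_h\le(1+N^{-50})D_j/(100\epsilon)$, condition (5), and $t+\Delta\le D_j/N$.

So at least $9/10$ of level $j$ has $o(c)\le d/3$, and each such contract receives at least $2d/3$ from $I_j$. By Lemma 8, $\alpha_j(c)g_j(c)\ge2/3-N^{-2}$. By (3), $\hat g$ then satisfies (ii).

*Condition (iii).* Let $u(c)=\sum_h\alpha_h(c)g_h(c)$, and let $U_j$ be the sum of $d\,u(c)$ over level $j$. A contract of level at most $J$ has $\alpha_h(c)=0$ for $h>J$. Hence (4) gives
$$\sum_{j\le J}U_j\le L'\sum_{j\le J}M_j\qquad\text{for every }J\in[t].$$
The numbers $1/D_j$ are nonincreasing, so summation by parts yields
$$\mathbb E\,u(c)=\frac1t\sum_j\frac{U_j}{D_j}\le\frac{L'}t\sum_j\frac{M_j}{D_j}\le1+\beta.$$
By (5), we also have
$$\mathbb E\,\frac{z(c)}d\le\frac{H+\Delta}{tD_1}\le2\epsilon+\frac1N\le\beta.$$

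By Lemma 8, the variable $X=u(c)-1+1/N+z(c)/d$ is nonnegative. Its mean is at most $\beta+2\epsilon+2/N\le2\beta$. With probability at least $8/10$, both $X\le20\beta$ and $z(c)/d\le10\beta$ hold, and then
$$1-10\beta-1/N\le u(c)\le1+20\beta.$$
By (3), replacing $g$ with $\hat g$ changes $u(c)$ by at most $1/N$. Since $2/N\le\beta$, condition (iii) follows.

The total failure probability is at most $3/10+o(1)$. $\square$

**Theorem 13.** *Let $\epsilon\ge n^{-1/500}$ and $(1+\epsilon)L'\le n^{1/500}$. For any impression decoder with $L<tm/4$, with probability at least $1-e^{-N}$ the instance of Section 5.1 is $\epsilon$-robust and has no adequate labeling. In particular, every $(n,\epsilon)$-valid impression decoder satisfies*
$$L=\Omega\!\left(\frac{\log^2n}{\log(1+\epsilon)\cdot\log((1+\epsilon)L')}\right),$$
*with an absolute constant. For $L'=1$ this is $\Omega(\Lambda^2)$.*

*Proof.* For $\hat g\in\mathcal G$ and a class $\tau$, let $A_\tau(\hat g)$ be the set of names $c$ for which $\hat g(c,a)$ suits $\tau$ for some $a\in[L]$. By Lemma 11,
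$$\sum_\tau|A_\tau(\hat g)|\le L|C|.$$
These sets do not depend on the partition. By Hoeffding's inequality, the fraction of class $\tau$ lying in $A_\tau(\hat g)$ is at most $|A_\tau(\hat g)|/|C|+1/4$, except with probability $e^{-N^{50}/8}$. Since $|\mathcal G|\le2^{N^{46}}$, with probability at least $1-e^{-N}$ this holds for all $\hat g$ and $\tau$, together with the conclusions of Lemmas 7 and 8.

On this event, an adequate labeling would give, by Lemma 12,
$$\frac12\le\frac1{tm}\sum_\tau\left(\frac{|A_\tau(\hat g)|}{|C|}+\frac14\right)\le\frac L{tm}+\frac14.$$
This contradicts $L<tm/4$.

A labeling that decodes to a feasible allocation is adequate. For the asymptotic bound, take $t=\lfloor\log_\sigma N\rfloor$ and note that $\sigma\le(1+\epsilon)^{100}$ and $\rho\le((1+\epsilon)L')^{210}$. $\square$

**Remark.** The distribution of instances does not depend on the decoder, so shared randomness does not help. By a union bound over $2^N$ decoders, neither does an instance-dependent string of $N$ bits given to all impressions.

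### 5.4 Trading labels for supply

**Corollary 14.** *Let $1\le L\le n^{1/500}$ and $L'=1$. The infimum of the factors $1+\epsilon$ that admit an $(n,\epsilon)$-valid impression decoder is $n^{\Theta(1/\sqrt L)}$.*

*Proof.* Set $1+\epsilon=n^{\gamma/\sqrt L}$. If $\gamma$ is a small enough constant, Theorem 13 applies and requires more than $L$ labels. This also rules out every smaller $\epsilon$.

If $\gamma$ is a large enough constant and $L\ge\gamma^2$, Theorem 5 uses at most $L$ labels. If $L<\gamma^2$, then $1+\epsilon\ge n$, and splitting each impression evenly among its contracts is feasible. $\square$

## 6. SOFT DEMANDS

Suppose now that contracts may be left partly unfilled. The *delivery* of an allocation that respects the supplies is $\sum_c\min\{y^c,d^c\}$. In this section supplies are unit and demands are integers. A decoder is *$(1-\epsilon)$-approximate* if every such instance on at most $n$ nodes has a labeling whose allocation respects the supplies and achieves at least $1-\epsilon$ times the maximum delivery.

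We use the following result of Agrawal et al. [1]. For each $\epsilon\in(0,1)$, their algorithm fixes a step size $\epsilon'$, starts with equal contract weights, and runs for $R=O(\epsilon^{-2}\log(n/\epsilon))$ rounds. In each round, every weight is multiplied by $1+\epsilon'$, divided by it, or left unchanged. Splitting each impression in proportion to the final weights achieves $1-\epsilon$ times the maximum delivery.

**Theorem 15.** *For $n^{-1/500}\le\epsilon\le1/400$, the least $L$ that admits a $(1-\epsilon)$-approximate impression decoder with $L'=1$ is $\Theta(\epsilon^{-2}\log n)$.*

*Proof.* The weights of [1] take at most $2R+1$ values, which gives the upper bound.

For the lower bound, use the instance of Section 5.1 with $t=\lfloor1/(400\epsilon)\rfloor$. Then $\sigma^t\le e^{1/4}$, so this value of $t$ is allowed and the total demand is at most $2tD_1$. When the instance is $\epsilon$-robust, its maximum delivery equals its total demand. A labeling that achieves $1-\epsilon$ times this amount has $H\le2\epsilon tD_1\le D_1/200$, so it is adequate. Theorem 13 gives $L\ge tm/4$. Here $t=\Omega(1/\epsilon)$, and $m=\Omega(\epsilon^{-1}\log n)$ because $\rho=1+210\epsilon$. $\square$

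In this range of $\epsilon$, every algorithm of the above form therefore needs $\Omega(\epsilon^{-2}\log n)$ rounds. This holds for any update rule and any step size chosen as a function of $n$ and $\epsilon$.

## 7. CONCLUSIONS

For any fixed slack, the representation of Alaei et al. can be replaced by one with $2\log_2\log_2n+O(1)$ bits per node, and no edge decoder saves more than an additive constant. For impression decoders without impression labels, we determined the number of labels up to a constant factor over a polynomial range of $\epsilon$, for both hard and soft demands.

Two questions remain. Is the dependence on $L'$ in Theorem 13 tight? Our hard instances use random eligibility sets; do fewer labels suffice when every contract targets a conjunction of a few user attributes?
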